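\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate,framed,geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{conj}[lemma]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite Termination of the Douglas--Rachford Method\\ for Strictly Feasible Moment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We apply the Douglas--Rachford method to the positive cone of $L^2$ and a closed affine subspace of finite codimension $m$ that contains an almost everywhere positive function. Although the cone may have empty interior, we show that the method reaches an exact solution in finitely many steps from every initial point. More generally, for any obtuse cone in a Hilbert space, and under the standard constraint qualification, it stops within $O(\kappa\sqrt m+m\log 2m)$ steps, where $\kappa$ is a condition number of the problem and the initial point. We give examples that need at least $(\kappa\sqrt m+m)/13$ steps.
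\end{abstract}

\section{Introduction}

The \emph{moment problem} is to find a nonnegative function in $L^2$ with finitely many prescribed moments. It is the feasibility problem for the positive cone $S$ and a closed affine subspace $A$ of finite codimension $m$. The reflections $R_S$ and $R_A$ in these sets are explicit, so one can run the \emph{Douglas--Rachford method}
\begin{equation}\label{eq:DR}
 x_{n+1}:=T_{S,A}x_n,\qquad T_{S,A}:=\tfrac12(I+R_AR_S).
\end{equation}
For two intersecting closed convex sets the iterates converge weakly \cite{LM79}. Norm convergence can fail, as Hundal \cite{H04} showed for alternating projections and B\`ui, Luo and Wang \cite{BLW26} recently showed for the Douglas--Rachford method.

Following work of Bauschke and Borwein \cite{BaB93} on alternating projections, Borwein, Sims and Tam \cite{BST15} proved that \eqref{eq:DR} converges in norm for a consistent moment problem if $m=1$, or if $S$ and $A$ satisfy certain compatibility conditions. They also noticed something stronger: in their examples with a lattice cone, the iteration stopped after finitely many steps. They had no such example in which it did not, though they expected one to exist in infinite dimensions \cite[Rem.~4.6]{BST15}.

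Finite termination has mostly been studied in Euclidean space. Spingarn \cite{S85} established it for strictly feasible systems of linear inequalities. Bauschke, Dao, Noll and Phan \cite{BDNP16} extended this to an affine subspace meeting the interior of a locally polyhedral set, and treated a hyperplane meeting the interior of an epigraph. Their argument for polyhedra proceeds by contradiction and does not count steps. Further cases appear in \cite{BD17,DDLR23,LFP17,PVZ21}, including an explicit count for a planar problem in \cite{BD17}. In Hilbert space, Matsushita and Xu \cite{MX16} obtained termination for modified iterations when the cone has an interior point. These results do not reach the positive cone of $L^2[0,1]$, which is not polyhedral and has empty interior.

\begin{quote}
We prove that the unmodified Douglas--Rachford method terminates on every moment problem that has an almost everywhere positive solution. We also determine the worst-case number of steps, up to an absolute factor and a logarithm in one term.
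\end{quote}

The only property of the cone that we use is that it is \emph{obtuse}, meaning that it contains its positive polar cone. Every self-dual cone is obtuse, so linear, second-order cone and semidefinite feasibility problems are covered too. For an obtuse cone, the constraint qualification $0\in\inte(A-S)$ provides a point $c\in A$ that can be moved a distance $\rho>0$ in every direction \emph{orthogonal to $A$} without leaving $S$. Put $\kappa:=\|x_0-c\|/\rho$. Our main result, Theorem~\ref{th:main}, states that $x_n\in S\cap A$ as soon as
\[
 n\ge C\bigl(\kappa\sqrt m+m\log 2m\bigr),
\]
where $C$ is an absolute constant. The dimension of the space plays no role. For all $m$ and $\kappa$, Theorem~\ref{th:lower} gives a problem on an orthant that needs at least $(\kappa\sqrt m+m)/13$ steps. Thus the bound has the right order whenever $\kappa\ge\sqrt m\log 2m$. Over a nonatomic $\sigma$-finite measure space the hypothesis is also necessary: without an almost everywhere positive solution, the method terminates only from a meagre set of initial points (Theorem~\ref{th:moment}).

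Section~\ref{sec:prelim} collects what we need about cones. Section~\ref{sec:main} proves the bound and specializes it to moment problems. Section~\ref{sec:examples} contains the lower bound, and shows what goes wrong for other cones and for relaxed iterations.

\section{Preliminaries}\label{sec:prelim}

Let $\HH$ be a real Hilbert space. The nearest point projection onto a nonempty closed convex set $S$ is $P_S$, and $R_S:=2P_S-I$. The letter $A$ denotes a closed affine subspace of codimension $m$, where $1\le m<\infty$. We write $P$ for the orthogonal projection onto $A-A$, and $Q:=I-P$. The range $R(Q)$ has dimension $m$, and $P_Ax=x+Q(c-x)$ for any $c\in A$.

The \emph{positive polar cone} of $S$ is $S^\oplus:=\{y:\ip{y}{x}\ge0\text{ for all }x\in S\}$.

\begin{fact}[Moreau decomposition]\label{fact:moreau}
If $S$ is a nonempty closed convex cone and $x\in\HH$, then $y:=P_Sx-x$ belongs to $S^\oplus$ and $\ip{y}{P_Sx}=0$.
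\end{fact}
\begin{proof}
See \cite[Th.~6.29]{BaC11}.
\end{proof}

A nonempty closed convex cone $S$ is \emph{obtuse} if $S^\oplus\subseteq S$. In that case
\begin{equation}\label{eq:acute}
 \ip{y}{y'}\ge0\qquad\text{for all }y,y'\in S^\oplus.
\end{equation}
Obtuse cones were used by Goffin \cite{G80} in connection with the relaxation method, and by Bauschke and Kruk \cite{BK04} for the reflection-projection method.

Condition (a) below is the usual constraint qualification for problems with finitely many linear constraints; compare Borwein and Lewis \cite{BL92}. Condition (c) makes it quantitative.

\begin{lemma}[Constraint qualification]\label{lem:cq}
If $S$ is obtuse, the following are equivalent.
\begin{enumerate}[(a)]
 \item $0\in\inte(A-S)$.
 \item No nonzero $v\in R(Q)\cap S^\oplus$ satisfies $\ip{v}{x}\le0$ for all $x\in A$.
 \item There are $c\in A$ and $\rho>0$ such that
 \begin{equation}\label{eq:cq}
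  c+u\in S\qquad\text{whenever }u\in R(Q)\text{ and }\|u\|\le\rho.
 \end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\overline x\in A$. Since $A-S=Q^{-1}(Q\overline x-Q(S))$, condition (a) says that $Q\overline x$ is interior to the convex cone $Q(S)$ in the Euclidean space $R(Q)$. By separation this is equivalent to (b), and it clearly follows from (c).

Assume (a). Let $\psi_1,\dots,\psi_m$ be an orthonormal basis of $R(Q)$ and put $d:=\sum_iR_S\psi_i$. Both $R_S\psi_i+\psi_i=2P_S\psi_i$ and $R_S\psi_i-\psi_i=2(P_S\psi_i-\psi_i)$ lie in $S$, the latter by obtuseness. Hence $d+u\in S$ for every $u$ in the unit ball of $R(Q)$. For small $\rho>0$ there is $s\in S$ with $Qs=Q(\overline x-\rho d)$, and $c:=s+\rho d$ satisfies (c).
\end{proof}

\begin{lemma}[Limited cancellation]\label{lem:cancel}
If $S$ is obtuse and $(w_j)$ is an absolutely summable family in $S^\oplus$, then
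$\sum_j\|Qw_j\|\le\sqrt m\,\bigl\|\sum_jw_j\bigr\|$.
\end{lemma}
\begin{proof}
Choose unit vectors $e_j\in R(Q)$ with $\ip{e_j}{w_j}=\|Qw_j\|$. With $\psi_i$ as above, put $v_i:=\sum_j\ip{\psi_i}{e_j}w_j$. Then $\sum_j\|Qw_j\|=\sum_i\ip{\psi_i}{v_i}$, while \eqref{eq:acute} gives
\[
 \sum_i\|v_i\|^2=\sum_{j,l}\ip{e_j}{e_l}\ip{w_j}{w_l}\le\Bigl\|\sum_jw_j\Bigr\|^2.
\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

We write $C$ for an absolute constant, which may change from line to line, and $X\lesssim X'$ for $X\le CX'$. Intervals of indices consist of integers.

\section{Finite Termination}\label{sec:main}

\begin{framed}
\noindent Until Theorem~\ref{th:main} is proved, $S$ is obtuse, $c\in A$ and $\rho>0$ satisfy \eqref{eq:cq}, the sequence $(x_n)$ is given by \eqref{eq:DR}, and $\kappa:=\|x_0-c\|/\rho$.
\end{framed}

For $n\ge0$ put
\[
 z_n:=P_Sx_n,\qquad y_n:=z_n-x_n\in S^\oplus,\qquad p_n:=Py_n,\qquad q_n:=Qy_n,
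\]
and let $q_{-1}:=Q(c-x_0)$. In a lattice, $z_n$ and $y_n$ are the positive and negative parts of $x_n$. Since $R_Sx_n=z_n+y_n$, we have $x_{n+1}=z_n+Q(c-z_n-y_n)$. Applying $Q$ gives $Q(c-x_{n+1})=q_n$, as observed in \cite[Lem.~3.10]{BST15}. Consequently, for $n\ge0$,
\begin{align}
 x_{n+1}&=z_n+q_{n-1}-2q_n=x_n+p_n+q_{n-1}-q_n,\label{eq:x}\\
 z_{n+1}-z_n&=y_{n+1}+q_{n-1}-2q_n.\label{eq:z}
\end{align}
By Fact~\ref{fact:moreau},
\begin{equation}\label{eq:normal}
 \ip{y_n}{z_n-z_k}\le0\qquad(k,n\ge0).
\end{equation}
In particular, taking $k=n-1$,
\begin{equation}\label{eq:step}
 \|y_n\|^2\le\ip{q_n}{2q_{n-1}-q_{n-2}}\qquad(n\ge1).
\end{equation}
Finally, let $w\in A$. Then $Q(w-x_{n+1})=q_n$ and $Q(w-z_n)=q_{n-1}-q_n$, while $Pz_n=Px_{n+1}$. Hence
\begin{equation}\label{eq:fejer}
 \ip{y_n}{w}=\ip{y_n}{w-z_n}=\ip{x_{n+1}-x_n}{w-x_{n+1}}
 \le\tfrac12\bigl(\|x_n-w\|^2-\|x_{n+1}-w\|^2\bigr).
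\end{equation}

Our measure of progress is the nonincreasing sequence
\[
 s_n:=\sum_{j\ge n}\|q_j\|\qquad(n\ge-1).
\]

\begin{lemma}[Basic estimates]\label{lem:basic}
The series $\sum_n\|y_n\|$ converges, and $(x_n)$ converges in norm to some $x^*\in S\cap A$ with $\|x^*-c\|\le\kappa\rho$. Put $r_n:=\|x_n-x^*\|$ and $Y_n:=\sum_{j\ge n}y_j$. Then $(r_n)$ is nonincreasing,
\begin{equation}\label{eq:limit}
 x^*-x_n=PY_n+q_{n-1},\qquad x^*-z_n=PY_{n+1}+q_{n-1}-q_n\qquad(n\ge0),
\end{equation}
and the following hold.
\begin{enumerate}[(a)]
 \item $\|y_n\|\le r_n$, $\|q_{n-1}\|\le r_n$ and $s_n\le\kappa r_n$ for $n\ge0$.
 \item $\sum_{j\ge n}\|y_j\|\le3s_{n-2}$ and $r_n\le4s_{n-2}$ for $n\ge1$.
 \item $\ip{Y_n}{x^*}\le4s_ns_{n-2}$ for $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:cq}, $\rho\|q_n\|\le\ip{y_n}{c}$. So \eqref{eq:fejer} with $w=c$ shows that $\|x_n-c\|$ is nonincreasing and that $s_0<\infty$. By \eqref{eq:step}, $\|y_n\|\le2\|q_{n-1}\|+\|q_{n-2}\|$, which gives the first part of (b). Now \eqref{eq:x} yields convergence and \eqref{eq:limit}. The limit lies in $S\cap A$ because $y_n\to0$, and \eqref{eq:fejer} with $w=x^*$ shows that $(r_n)$ is nonincreasing.

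The second parts of (a) and (b) follow from \eqref{eq:limit}. The first part of (a) holds because $\|y_n\|$ is the distance from $x_n$ to $S$. For the third, sum \eqref{eq:fejer} to obtain
$2\rho s_n\le\|x_n-c\|^2-\|x^*-c\|^2\le2\kappa\rho r_n$.

For (c), let $j\ge n$. By \eqref{eq:z} and \eqref{eq:normal},
\[
 0\ge\ip{y_j}{z_j-z_{n-1}}\ge\sum_{i=n}^j\ip{y_j}{y_i}-3s_{n-2}\|q_j\|.
\]
Summing over $j$ gives $\sum_{j\ge n}\ip{y_j}{Y_{j+1}}\le3s_ns_{n-2}$. By \eqref{eq:limit},
\[
 \ip{y_j}{x^*}=\ip{y_j}{x^*-z_j}=\ip{y_j}{Y_{j+1}}+\ip{q_j}{q_{j-1}-QY_j}.
\]
The last term is at most $\|q_j\|s_{n-2}$. Sum over $j\ge n$ once more.
\end{proof}

\begin{lemma}[Decay of the error]\label{lem:decay}
If $k\ge0$ and $n\ge k+2$, then $(n-k)r_n\le30s_k$.
\end{lemma}
\begin{proof}
For $j\ge0$, \eqref{eq:fejer} gives $\ip{Y_{j+1}}{x^*-z_j}\le\ip{Y_{j+1}}{x^*}\le\frac12r_{j+1}^2$. Substituting \eqref{eq:limit} and $r_{j+1}^2=\|PY_{j+1}\|^2+\|q_j\|^2$, we obtain
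\[
 \tfrac12r_{j+1}^2\le\ip{QY_j}{q_j}-\ip{QY_{j+1}}{q_{j-1}}.
\]
Sum over $j\ge l$ and use Lemma~\ref{lem:basic}(a):
\[
 \tfrac12\sum_{j>l}r_j^2\le\sum_{j\ge l}\ip{q_j+q_{j+1}}{q_j}-\ip{QY_{l+1}}{q_{l-1}}\le3r_ls_l.
\]
Thus $(n-l)r_n^2\le6r_ls_l$ for $n>l\ge0$.

We now use induction on $d:=n-k$. For $d=2,3$ the claim follows from Lemma~\ref{lem:basic}(b). For $d\ge4$, take $l:=k+\lceil d/2\rceil$ to get
\[
 r_n^2\le\frac{6\cdot30\,s_k^2}{\lceil d/2\rceil\lfloor d/2\rfloor}\le\frac{900\,s_k^2}{d^2}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:basic}(b), the iteration has stopped by step $N+2$ if $s_N=0$. For the next five lemmas we therefore \emph{fix $N\ge2$ with $s_N>0$}, and our task is to bound $N$. For $0\le k\le N$ define
\[
 w_k:=\frac{Y_k}{s_k},\qquad u_k:=Qw_k,\qquad g_k:=2^ks_k,\qquad h_k:=\frac{g_k}{\min_{0\le j\le k}g_j}.
\]
Note that $w_k\in S^\oplus$ and $\|u_k\|\le1$. We call $h_k$ the \emph{height} of $k$. We call $k$ \emph{tame} if $4\le k\le N$ and $s_{k-4}\le\Lambda s_k$, where $\Lambda:=2^{136}$.

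The sequence $(g_k)$ compares the actual progress with the rate $2^{-k}$, which separates two regimes. Where progress is faster, the vectors $u_k$ have nearly nonpositive inner products, and $R(Q)$ has room for few such vectors. Where it is slower, the height grows, and a similar relation holds for weighted sums of the $p_k$. We begin with the fast regime.

\begin{lemma}[The fast inequality]\label{lem:fast}
If $0\le k\le l\le n-2$ and $n\le N$, then
\[
 \frac14\sum_{j=k+2}^{l+1}g_j\ip{w_n}{w_j}+g_k\ip{u_n}{u_k}\le5g_l.
\]
In particular, $\ip{u_n}{u_k}\le5g_l/g_k$.
\end{lemma}
\begin{proof}
For $j\ge1$, \eqref{eq:limit} reads $x^*-z_j=Y_{j+1}+QY_{j-1}-2QY_j$. Since $\ip{w_n}{z_j}\ge0$, Lemma~\ref{lem:basic}(c) gives
\[
 \ip{w_n}{Y_{j+1}}+\ip{u_n}{QY_{j-1}}-2\ip{u_n}{QY_j}\le4s_{n-2}\le4s_l.
\]
Multiply by $2^{j-1}$, sum over $k<j\le l$, and use $\ip{u_n}{QY_l}\le s_l$. The last assertion follows from \eqref{eq:acute}.
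\end{proof}

\begin{lemma}[Sudden drops]\label{lem:tame}
At most $N/4+Cm$ indices in $[0,N]$ are not tame.
\end{lemma}
\begin{proof}
Call $k\in[0,N-1]$ a \emph{record} if $4^js_j<4^ks_k$ for all $j\in[k+1,N]$, and let $J$ be the number of records. A record has $\|QY_k\|\ge s_k-2s_{k+1}\ge s_k/2$, so $\|u_k\|\ge1/2$. It also has $g_l\le2^{k-l}g_k$ for $l\in[k,N]$. Hence any two records $k,n$ satisfy
\[
 \ip{u_n}{u_k}\le20\cdot2^{-|n-k|},
\]
by Lemma~\ref{lem:fast} if $|n-k|\ge2$ and trivially otherwise.

Let $G$ be the Gram matrix of these $J$ vectors. Its positive entries sum to at most $60J$, and the sum of all its entries is nonnegative. So $\sum G_{kn}^2\le\sum|G_{kn}|\le120J$. Since $G$ has rank at most $m$, the standard inequality $(\operatorname{tr}G)^2\le m\sum G_{kn}^2$ gives $J\lesssim m$.

Let $J'$ be the number of $k\in[0,N-1]$ with $s_{k+1}\le2^{-34}s_k$. Define $\varphi_0:=0$ and
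\[
 \varphi_{k+1}-\varphi_k:=\max\{\log_2(4s_{k+1}/s_k),-32\}\le2.
\]
As $k$ increases by one, $\max_{k\le j\le N}\varphi_j$ decreases by at most $32$, and it decreases only if $k$ is a record. Hence $32J\ge\varphi_0-\varphi_N\ge32J'-2N$, so $J'\le J+N/16$. If $k\in[4,N]$ is not tame, one of $k-4,\dots,k-1$ is counted by $J'$. Thus at most $4+4J'$ indices are not tame.
\end{proof}

\begin{lemma}[Low indices]\label{lem:low}
At most $Cm\log N$ tame indices have height less than $4N^2$.
\end{lemma}
\begin{proof}
Sort these indices by the value of $\lfloor\log_2h_k\rfloor$, the parity of $\lfloor\log_2g_k\rfloor$, and the residue of $k$ modulo $4$. There are at most $C\log N$ classes, so it suffices to show that a nonempty class $\mathcal K$ has size $J\lesssim m$.

If $k<n$ belong to $\mathcal K$, then $h_n<2h_k$ and hence $g_n<2g_k$. By the parity condition, $\lfloor\log_2g_k\rfloor$ is nonincreasing on $\mathcal K$. Its level sets divide $\mathcal K$ into consecutive blocks $B_1,B_2,\dots$, and
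\[
 g_n\le2\cdot4^{i-j}g_k\qquad(k\in B_i,\ n\in B_j,\ i\le j).
\]
By tameness, if $k\in\mathcal K$ then $g_{k-2}$ and $g_{k-4}$ lie between $g_k/16$ and $\Lambda g_k$. Also $\|w_k\|\le3\Lambda$, by Lemma~\ref{lem:basic}(b).

Put $k_i:=\min B_i$ and $v_i:=u_{k_i-2}$. We claim that, for all $i,j$ and all $n\in B_j$,
\begin{equation}\label{eq:blocks}
 \frac1{8\Lambda}\sum_{k\in B_i,\ k<n}\ip{w_n}{w_k}+\ip{w_n}{v_i}\le C4^{-|i-j|},
 \qquad \ip{v_j}{v_i}\le C4^{-|i-j|}.
\end{equation}
Each case comes from Lemma~\ref{lem:fast} with a suitable triple $(k,l,n)$. For the first inequality with $j\ge i$, use $(k_i-2,n-2,n)$, divide by $g_{k_i-2}$, and discard the unwanted terms by \eqref{eq:acute}. If $j<i$, the sum is empty and we use $(n,k_i-4,k_i-2)$. The second inequality is trivial for $i=j$, and for $i<j$ we use $(k_i-2,k_j-4,k_j-2)$.

Let $w:=\sum_{k\in\mathcal K}w_k$ and $v:=\sum_iv_i$. Summing the inequalities \eqref{eq:blocks} gives
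\[
 \|w\|^2\lesssim J+\|w\|\,\|v\|,\qquad\|v\|^2\lesssim J.
\]
Therefore $\|w\|^2\lesssim J$. On the other hand, Lemma~\ref{lem:cancel}, applied to the vectors $y_j/s_k$ with $k\in\mathcal K$ and $j\ge k$, gives $J\le\sqrt m\,\|w\|$. Thus $J\lesssim m$.
\end{proof}

We turn to the slow regime.

\begin{lemma}[The slow inequality]\label{lem:slow}
Let $\omega_0,\dots,\omega_N\ge0$, with $\omega_k=0$ unless $h_k\ge N^2$. Put
\[
 \mu_n:=\sum_{k\le n}(n-k)\omega_k,\qquad M:=\max_{0\le n\le N}\mu_nr_n,\qquad p:=\sum_{n=0}^N\mu_np_n.
\]
Then
\begin{align}
 \|p\|^2+\sum_{0\le k\le n\le N}\mu_n\omega_k\ip{y_n}{y_k}&\le24M\sum_{k=0}^N\omega_ks_{k-1},\label{eq:slow}\\
 \sum_{n=0}^N\mu_n\|q_n\|&\le\kappa\bigl(\|p\|+2M\bigr).\label{eq:slater}
\end{align}
\end{lemma}
\begin{proof}
Fix $n\le N$ and put $d_n:=\frac12(\|q_{n-1}\|^2-\|q_n\|^2)$, so that $\ip{q_n}{q_{n-1}-q_n}\le d_n$. By \eqref{eq:limit},
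\[
 z_n-z_j=\sum_{j<i\le n}p_i+(q_n-q_{n-1})-(q_j-q_{j-1})\qquad(0\le j\le n).
\]
Let $1\le k\le n$. Sum the inequalities $\ip{y_n}{z_n-z_j}\le0$ over $k<j\le n$, and substitute $\ip{q_n}{q_k}=\ip{y_n}{y_k}-\ip{p_n}{p_k}$. The result is
\[
 \sum_{i=k}^n(i-k-1)\ip{p_n}{p_i}+\ip{y_n}{y_k}\le\|q_n\|^2+(n-k)d_n.
\]
In terms of
\[
 \alpha_{n,k}:=\sum_{i=k}^n(i-k)\ip{p_n}{p_i}-\|q_n\|^2-(n-k+1)d_n\qquad(0\le k\le n),
\]
this says that
\begin{equation}\label{eq:alpha}
 2\alpha_{n,k}+\ip{y_n}{y_k}\le\alpha_{n,k-1}.
\end{equation}

Suppose $k\le n$ and $h_k\ge N^2$. Choose $j\le k$ with $h_k=g_k/g_j$. As $4\le h_k\le2^{k-j}$, we have $j\le k-2$. Lemma~\ref{lem:basic}(a) and (b) give
$\alpha_{n,j+1}\le3Nr_ns_j+\frac12Nr_n^2\le5Nr_ns_j$.
Iterating \eqref{eq:alpha} and using \eqref{eq:acute}, we obtain
\[
 2\alpha_{n,k}+\ip{y_n}{y_k}\le2^{j+2-k}\alpha_{n,j+1}\le\frac{20Nr_ns_k}{h_k}\le\frac{20r_ns_k}{N}.
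\]
Multiply by $\mu_n\omega_k$ and sum over $k\le n\le N$. Write $f_n:=\sum_{k\le n}\omega_k=\mu_{n+1}-\mu_n$. Since $\mu_0=0$ and $2\sum_{i\le n\le N}\mu_n\mu_i\ip{p_n}{p_i}\ge\|p\|^2$, the left side of \eqref{eq:slow} is at most
\[
 2\sum_{n=1}^N\mu_nf_n\|q_n\|^2+2\sum_{n=1}^N\mu_n\mu_{n+1}d_n+20M\sum_k\omega_ks_k.
\]
Summation by parts bounds the middle term by
\[
 \sum_{n=1}^N\mu_n(\mu_{n+1}-\mu_{n-1})\|q_{n-1}\|^2\le2\sum_{n=1}^N\mu_nf_n\|q_{n-1}\|^2.
\]
Both $\mu_n\|q_n\|$ and $\mu_n\|q_{n-1}\|$ are at most $M$. Both $\sum_nf_n\|q_n\|$ and $\sum_nf_n\|q_{n-1}\|$ are at most $\sum_k\omega_ks_{k-1}$. This proves \eqref{eq:slow}.

For \eqref{eq:slater}, note that $Q(c-x^*)=0$. Hence \eqref{eq:cq} and \eqref{eq:fejer} give
\[
 \rho\|q_n\|\le\ip{y_n}{c}=\ip{p_n}{c-x^*}+\ip{y_n}{x^*}\le\ip{p_n}{c-x^*}+r_n(r_n-r_{n+1}).
\]
Multiply by $\mu_n$, sum, and use $\|c-x^*\|\le\kappa\rho$ and $r_0\le2\kappa\rho$.
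\end{proof}

\begin{lemma}[High indices]\label{lem:high}
At most $N/4+C(1+\kappa\sqrt m)$ tame indices have height at least $4N^2$.
\end{lemma}
\begin{proof}
For $i\ge0$ let
\[
 D_i:=\{k\ge0:2^{-i-1}s_0<s_k\le2^{-i}s_0\},\qquad t_i:=|D_i|+|D_{i+1}|.
\]
The $D_i$ are consecutive, possibly empty, intervals that cover $[0,N]$. If $k,n\in D_i$ and $n\ge k+2$, Lemmas~\ref{lem:basic}(a) and \ref{lem:decay} give $s_k/2<s_n\le30\kappa s_k/(n-k)$. Hence $t_i\le120\kappa+4$.

Call $a\in D_i$ \emph{good} if it is tame, has height at least $4N^2$, and satisfies
\[
 D_i\cup D_{i+1}\subseteq[0,N],\qquad a+\lfloor t_i/8\rfloor\in D_i.
\]
The first displayed condition excludes at most $120\kappa+4$ indices of $[0,N]$. For the values of $i$ that satisfy it, the $t_i$ sum to at most $2(N+1)$. So the second condition excludes at most $(N+1)/4$ further indices. It remains to show that there are at most $C\kappa\sqrt m$ good indices.

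Fix $t\in\{1,2,4,\dots\}$. Let $i_1<\dots<i_J$ be those $i$ for which $t\le t_i<2t$ and $D_i$ contains a good index. We shall prove
\begin{equation}\label{eq:count}
 J\lesssim\min\{m,\kappa^2/t^2\}.
\end{equation}
This suffices, because these $D_i$ contain at most $2tJ$ indices, and the sum of $\min\{mt,\kappa^2/t\}$ over $t\in\{1,2,4,\dots\}$ is at most $4\kappa\sqrt m$. We may assume $J\ge1$.

\emph{Step 1: the weights.} For $1\le\nu\le J$ choose a good $a_\nu\in D_{i_\nu}$, and put
\[
 b_\nu:=a_\nu+\lfloor t_{i_\nu}/8\rfloor,\qquad e_\nu:=\max(D_{i_\nu}\cup D_{i_\nu+1}),\qquad\sigma_\nu:=2^{-i_\nu}s_0.
\]
Then $\sigma_{\nu+1}\le\sigma_\nu/2$, $b_\nu<a_{\nu+1}$, $b_\nu-a_\nu+1\ge t/8$ and $e_\nu-a_\nu+2\le2t$. By the definition of the $D_i$, and by Lemma~\ref{lem:decay} with tameness,
\begin{gather}
 \sum_{n=b_\nu}^{e_\nu}\|q_n\|=s_{b_\nu}-s_{e_\nu+1}\ge\sigma_\nu/4,\label{eq:mass}\\
 (n-a_\nu+2)r_n\le30s_{a_\nu-2}\lesssim\sigma_\nu\qquad(n\ge a_\nu).\label{eq:tail}
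\end{gather}
Each term of the sum in \eqref{eq:mass} is at most $r_{b_\nu}$. Combining this with \eqref{eq:tail} for $n=b_\nu$, we get
\begin{equation}\label{eq:scale}
 \sigma_\nu/t\lesssim r_{b_\nu}\lesssim\sigma_\nu/t.
\end{equation}
Define
\[
 \omega:=\sum_\nu\sigma_\nu^{-1}\mathbf 1_{[a_\nu-1,e_\nu]},\qquad
 \theta:=\sum_\nu\sigma_\nu^{-1}\mathbf 1_{[b_\nu,e_\nu]}.
\]
For $k\in[a_\nu-1,e_\nu]$ we have $g_k\ge g_{a_\nu}/4$. The minimum defining $h_{a_\nu}$ is attained before $a_\nu$, so $h_k\ge h_{a_\nu}/4\ge N^2$. Thus Lemma~\ref{lem:slow} applies to $\omega$. By tameness, the bounds on the lengths of the intervals, and \eqref{eq:mass},
\begin{equation}\label{eq:weights}
 \sum_k\omega_ks_{k-1}\lesssim tJ,\qquad\omega_n\ge\theta_n,\qquad\mu_n\ge\frac{t^2}{128}\theta_n,\qquad\sum_n\theta_n\|q_n\|\ge\frac J4.
\end{equation}

\emph{Step 2: $M\lesssim t$.} We have $\mu_n=0$ for $n<a_1$. Let $a_1\le n\le N$, so that $r_n>0$, and let $\nu$ be largest with $a_\nu\le n$. Since $\sum_{j\le l}\sigma_j^{-1}\le2\sigma_l^{-1}$,
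\[
 \mu_n\le2t\sum_{j\le\nu}\frac{n-a_j+1}{\sigma_j}
 \le4t\Bigl(\frac{n-a_\nu+1}{\sigma_\nu}+\sum_{l<\nu}\frac{a_{l+1}-a_l}{\sigma_l}\Bigr)
 \lesssim t\Bigl(\frac1{r_n}+\sum_{l=2}^{\nu}\frac1{r_{a_l}}\Bigr),
\]
where the last step uses \eqref{eq:tail}. Now $r_n/r_{a_\nu}\le1$. For $l<\nu$, \eqref{eq:scale} gives
\[
 r_n/r_{a_l}\le r_{b_{\nu-1}}/r_{b_l}\lesssim\sigma_{\nu-1}/\sigma_l\le2^{l+1-\nu}.
\]
Hence $\mu_nr_n\lesssim t$.

\emph{Step 3: the two bounds on $J$.} By \eqref{eq:slow}, \eqref{eq:weights} and \eqref{eq:acute},
\[
 \|p\|^2+t^2\Bigl\|\sum_n\theta_ny_n\Bigr\|^2\lesssim t^2J.
\]
Lemma~\ref{lem:cancel} now gives $J/4\le\sqrt m\,\|\sum_n\theta_ny_n\|\lesssim\sqrt{mJ}$, so $J\lesssim m$. Likewise \eqref{eq:slater} gives $t^2J\lesssim\kappa(t\sqrt J+t)$, so $J\lesssim\kappa^2/t^2$. This proves \eqref{eq:count}.
\end{proof}

Adding the three counts gives our main result.

\begin{theorem}[Finite termination for obtuse cones]\label{th:main}
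There is an absolute constant $C$ with the following property. Let $S$ be an obtuse closed convex cone in a real Hilbert space, and let $A$ be a closed affine subspace of finite codimension $m\ge1$ with $0\in\inte(A-S)$. Take any $c\in A$ and $\rho>0$ satisfying \eqref{eq:cq}. Then, for every $x_0$, the Douglas--Rachford sequence \eqref{eq:DR} is constant and lies in $S\cap A$ for
\[
 n\ge C\bigl(\kappa\sqrt m+m\log 2m\bigr),\qquad\text{where }\kappa:=\|x_0-c\|/\rho.
\]
\end{theorem}
\begin{proof}
Such $c$ and $\rho$ exist by Lemma~\ref{lem:cq}. If $N\ge2$ and $s_N>0$, Lemmas~\ref{lem:tame}, \ref{lem:low} and \ref{lem:high} account for every index in $[0,N]$. After absorbing the two terms $N/4$, we obtain
\[
 N\le C_1\bigl(m\log N+\kappa\sqrt m\bigr)
\]
for an absolute $C_1\ge1$. Since $\log N\le\log(2C_1m)+N/(2C_1m)$, it follows that $N\lesssim\kappa\sqrt m+m\log 2m$. For every larger $N$ we therefore have $s_N=0$, and then $x_{N+2}=x^*$ by Lemma~\ref{lem:basic}(b).
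\end{proof}

\begin{remark}
Since $R_A$ is an affine isometry fixing $A$, the operator $T_{A,S}:=\frac12(I+R_SR_A)$ satisfies $R_AT_{A,S}=T_{S,A}R_A$. So the same bound holds when the reflections are taken in the other order.

For a Hilbert lattice cone, the hypothesis $R(Q)\cap S=\{0\}$ of \cite[Th.~3.12(a)]{BST15} implies Lemma~\ref{lem:cq}(b). The norm convergence proved there is therefore finite.
\end{remark}

\begin{corollary}[Three standard problems]
Suppose that $A$ has codimension $m$ and $c\in A$. The bound of Theorem~\ref{th:main} holds in each of the following cases.
\begin{enumerate}[(a)]
 \item $S=\R^d_+$, and $\rho:=\min_ic_i>0$.
 \item $S$ is the positive semidefinite cone in the symmetric matrices with the Frobenius norm, and the least eigenvalue of $c$ is $\rho>0$.
 \item $S$ is the positive cone of $L^2(\Omega)$, the moments are taken against orthonormal functions $\psi_1,\dots,\psi_m$, and $c\ge\rho(\psi_1^2+\dots+\psi_m^2)^{1/2}$ for some $\rho>0$.
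\end{enumerate}
\end{corollary}
\begin{proof}
These cones are self-dual. Condition \eqref{eq:cq} is immediate in (a) and (b), and follows from the Cauchy--Schwarz inequality in (c).
\end{proof}

For instance, prescribe the Fourier coefficients of order at most $k$ of a real function in $L^2[0,1]$. Then $m=2k+1$ and $\sum_i\psi_i^2=m$. If some solution satisfies $c\ge\delta>0$, the method started at $0$ produces an exact nonnegative solution within $Cm(\|c\|/\delta+\log 2m)$ steps.

For nonatomic measures we can say exactly which moment problems are solved in finitely many steps from every initial point.

\begin{theorem}[Finite termination for moment problems]\label{th:moment}
Let $\Omega$ be a nonatomic $\sigma$-finite measure space, $S$ the positive cone of $L^2(\Omega)$, and $A$ a closed affine subspace of finite codimension $m\ge1$. The following are equivalent.
\begin{enumerate}[(a)]
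 \item $A$ contains an almost everywhere positive function.
 \item $0\in\inte(A-S)$.
 \item For every $x_0$, the sequence \eqref{eq:DR} reaches $S\cap A$ in finitely many steps.
 \item The set of $x_0$ for which \eqref{eq:DR} is eventually constant is not meagre.
\end{enumerate}
The implications (a)$\Leftrightarrow$(b)$\Rightarrow$(c) also hold when $\Omega$ has atoms.
\end{theorem}
\begin{proof}
Condition (a) implies Lemma~\ref{lem:cq}(b), and hence (b). Conversely, in the proof of that lemma we may add an almost everywhere positive element of $L^2(\Omega)$ to $d$, and then $c$ is almost everywhere positive. Theorem~\ref{th:main} gives (b)$\Rightarrow$(c), and Baire's theorem gives (c)$\Rightarrow$(d).

Suppose (b) fails. By Lemma~\ref{lem:cq} there is a nonzero $v\ge0$ such that every element of $S\cap A$ vanishes on $E:=\{v>0\}$. If $x_N$ is a fixed point of $T_{S,A}=I-P_S+P_AR_S$, then $x_N^+\in A$, so $x_N\le0$ on $E$. By \eqref{eq:x} and $z_n\ge x_n$, we have $x_N\ge x_0+u$ for some $u\in R(Q)$. Thus, for a basis $\psi_1,\dots,\psi_m$ of $R(Q)$ and some positive integer $k$,
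\[
 x_0\le k\bigl(|\psi_1|+\dots+|\psi_m|\bigr)\quad\text{on }E.
\]
For each $k$ this inequality defines a closed set. The set has empty interior, because $E$ is nonatomic and so the positive cone of $L^2(E)$ has empty interior. Hence (d) fails.
\end{proof}

\begin{remark}
The last argument needs only that $L^2(E)$ be infinite dimensional. In particular, it applies to $\ell^2_+$ and the hyperplane of \cite[Ex.~4.1]{BST15}, and so supplies the non-terminating sequences anticipated in \cite[Rem.~4.6]{BST15}. For Euclidean problems without Slater's condition, see \cite[Sec.~8]{BD17}.
\end{remark}

\section{Lower Bounds and Limiting Examples}\label{sec:examples}

With one constraint, a negative coordinate can persist for about $\kappa$ steps. It obeys the Chebyshev-type recurrence found in \cite[Ex.~4.2]{BST15}. We couple $m$ such coordinates so that each sets off the next. The use of a tridiagonal coupling is familiar from lower bounds for gradient methods \cite{N04}.

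\begin{theorem}[Lower bound]\label{th:lower}
Let $m\ge1$, $\kappa>0$ and $S:=\R^{2m}_+$. There are an affine subspace $A$ of codimension $m$, a point $c\in A$ and $\rho>0$ satisfying \eqref{eq:cq}, and $x_0$ with $\|x_0-c\|=\kappa\rho$, such that the sequence \eqref{eq:DR} needs at least $(\kappa\sqrt m+m)/13$ steps to reach $S\cap A$.
\end{theorem}
\begin{proof}
Put $\gamma:=\kappa^2/(\kappa^2+4m)$. For $\varepsilon\ge0$ and $1\le i\le m$, consider the recurrence
\begin{equation}\label{eq:cascade}
 \zeta^i_{n+1}=(\zeta^i_n)^+-\gamma F^i_n-F^{i-1}_n-\varepsilon^2F^{i+1}_n,
 \qquad F^i_n:=2\eta^i_n-\eta^i_{n-1},
\end{equation}
where $\eta^i_n:=(\zeta^i_n)^-$ for $n\ge0$, $\eta^i_{-1}:=0$, and $F^0_n=F^{m+1}_n:=0$.

\emph{Step 1: the case $\varepsilon=0$.} Now each coordinate is driven only by its predecessor. From $\zeta_0=(-1,0,\dots,0)$, the $i$th coordinate first becomes nonzero at time $i-1$, with value $-2^{i-1}$. Thus $\zeta^m_{m-1}<0$.

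Let $L:=\lfloor\frac12(1-\gamma)^{-1/2}\rfloor$. If $L\ge2$, we give a second initial point, for which $\zeta^m_{m(L-1)}<0$. Define $\phi_j:=0$ for $j\le0$, $\phi_1:=1$, and $\phi_{j+1}:=\gamma(2\phi_j-\phi_{j-1})$ for $j\ge1$. The differences $\Delta_j:=\phi_j-\phi_{j-1}$ satisfy $\Delta_{j+1}=\Delta_j-(1-\gamma)(\phi_j+\Delta_j)$ for $j\ge1$. By induction,
\[
 \tfrac34\le1-(1-\gamma)j^2\le\Delta_j\le1\qquad(1\le j\le L).
\]
With $n_i:=(i-1)(L-1)$, we choose the $\zeta^i_0$ in turn so that
\begin{equation}\label{eq:rise}
 \eta^i_n=0\quad(n<n_i),\qquad0<\eta^i_{n_i}\le\eta^i_{n_i+1}\le\dots\le\eta^i_{n_i+L-1}.
\end{equation}
For $i=1$ take $\zeta^1_0:=-1$, so that $\eta^1_n=\phi_{n+1}$ for $n<L$.

Suppose \eqref{eq:rise} holds for some $i<m$. Put $t:=n_i+L-2$ and $\zeta^{i+1}_0:=\sum_{k=0}^{t-1}F^i_k$. These terms are nonnegative, so $\zeta^{i+1}_n\ge0$ for $n\le t$, with equality at $n=t$. Define
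\[
 W_j:=\sum_{l\ge0}F^i_{t+l}\,\phi_{j-l}.
\]
Then $W_{-1}=W_0=0$ and $W_{j+1}=\gamma(2W_j-W_{j-1})+F^i_{t+j}$ for $j\ge0$. Hence $\zeta^{i+1}_{t+j}=-W_j$ for as long as the $W_j$ remain nonnegative. We have $W_1=2\eta^i_t-\eta^i_{t-1}>0$, and for $2\le j\le L$,
\[
 W_j-W_{j-1}=\sum_{l=0}^{j-1}\eta^i_{t+l}(2\Delta_{j-l}-\Delta_{j-l-1})-\eta^i_{t-1}\Delta_j
 \ge\tfrac12(\eta^i_t+\eta^i_{t+1})-\eta^i_{t-1}\ge0.
\]
As $t+1=n_{i+1}$, this proves \eqref{eq:rise} for $i+1$.

Since $L>\kappa/(4\sqrt m)-1$, one of our initial points has $\zeta^m_{N-1}<0$ for some
\[
 N\ge\max\{m,\ \kappa\sqrt m/4-2m\}\ge(\kappa\sqrt m+m)/13.
\]
Fix this $\zeta_0$ and $N$. By continuity, $\zeta^m_{N-1}<0$ also holds for all small $\varepsilon>0$.

\emph{Step 2: a Douglas--Rachford sequence.} Let $G$ be the symmetric tridiagonal $m\times m$ matrix with diagonal entries $\gamma$ and adjacent entries $\varepsilon$. For small $\varepsilon$, both $G$ and $I-G$ are positive definite. Put
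\[
 V:=\begin{pmatrix}G^{1/2}\\(I-G)^{1/2}\end{pmatrix},\qquad Q:=VV^{\mathsf T}.
\]
Then $Q$ is an orthogonal projection of rank $m$ with upper left block $G$. Let $\xi_n:=(\varepsilon^i\zeta^i_n)_{i=1}^m$, let $\mathbf 1\in\R^m$ be the vector of ones, and set
\[
 x_0:=(\xi_0,\beta\mathbf 1),\qquad A:=\{x:Qx=Qx_0\}.
\]
While the last $m$ coordinates of $x_n$ are nonnegative, \eqref{eq:x} and \eqref{eq:cascade} show that the first $m$ equal $\xi_n$, and that the increments of the last $m$ do not depend on $\beta$. So for all large $\beta$ we have $x_{N-1}\notin S$, and at least $N$ steps are needed.

\emph{Step 3: the condition number.} For $\lambda>\|\xi_0\|_\infty$ put
\[
 c:=x_0+\lambda\bigl(\mathbf 1,-(I-G)^{-1/2}G^{1/2}\mathbf 1\bigr)\in A,\qquad
 \rho:=(\lambda-\|\xi_0\|_\infty)/\sqrt\gamma.
\]
If $u\in R(Q)$ and $i\le m$, then $|u_i|\le\sqrt{Q_{ii}}\,\|u\|=\sqrt\gamma\,\|u\|$. Hence \eqref{eq:cq} holds for large $\beta$. Moreover $\|x_0-c\|^2=\lambda^2\ip{\mathbf 1}{(I-G)^{-1}\mathbf 1}$, so
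\[
 \|x_0-c\|/\rho\to\sqrt{m\gamma/(1-\gamma)}=\kappa/2\qquad(\varepsilon\to0,\ \lambda\to\infty).
\]
Choose $\varepsilon$ and $\lambda$ so that this ratio is at most $\kappa$, and then choose $\beta$. Decreasing $\rho$ makes the ratio exactly $\kappa$.
\end{proof}

Obtuseness cannot be dropped from Theorem~\ref{th:main}, even for a hyperplane and a cone with dense span.

\begin{ex}[Monotone functions]
Let $S$ be the cone of nonnegative nondecreasing functions in $L^2[0,1]$. Let $\psi$ be positive, continuous and nowhere differentiable, and put $A:=\{x:\ip{\psi}{x}=1\}$. Then $0\in\inte(A-S)$. Elements of $S-S$ are locally of bounded variation on $(0,1)$, so $R(Q)\cap(S-S)=\{0\}$.

We claim that no sequence \eqref{eq:DR} with $x_0\notin A$ is eventually constant. Equations \eqref{eq:x}--\eqref{eq:step} hold for any closed convex cone. If the sequence were eventually constant, then for large $n$ we would have $p_n=0$ and $z_n\in A$. Thus $y_n$ would be a multiple of $\psi$ orthogonal to $z_n$, and so zero. Since $q_{-1}\ne0$, there would be a last $k\ge-1$ with $q_k\ne0$. Then \eqref{eq:step} gives $y_{k+2}=0$, and \eqref{eq:z} gives $q_k=z_{k+2}-z_{k+1}\in S-S$, a contradiction.
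\end{ex}

Finally, Theorem~\ref{th:main} singles out the Douglas--Rachford method within the relaxed family of \cite[Ex.~3.5]{BST15}, which also contains alternating projections.

\begin{ex}[Relaxed iterations]
For $\lambda_1,\lambda_2,\lambda_3\in[0,1)$ let
\[
 T:=\lambda_3I+(1-\lambda_3)\bigl(\lambda_2I+(1-\lambda_2)R_A\bigr)\bigl(\lambda_1I+(1-\lambda_1)R_S\bigr).
\]
Let $S:=\R^2_+$, and let $A$ be the line through $o:=(1,0)$ at a small angle $\vartheta>0$ to the horizontal axis. Unless $(\lambda_1,\lambda_2,\lambda_3)=(0,0,\frac12)$, some orbit of $T$ is not eventually constant.

Indeed, suppose first that $\lambda_1=\lambda_2=0$. Near a point of $A\cap\inte S$, the map $T$ multiplies the component normal to $A$ by $2\lambda_3-1\notin\{0,1\}$, and leaves the other component fixed.

In the remaining case, consider points $x$ near $o$ that lie on or below the axis. There $Tx=o+M_\vartheta(x-o)$, for a nonexpansive matrix $M_\vartheta$ that is continuous in $\vartheta$. The eigenvalues of $M_0$ are $1$ and $\lambda_3+(1-\lambda_3)(2\lambda_1-1)(2\lambda_2-1)<1$. So for small $\vartheta$ the matrix $M_\vartheta$ has a real eigenvalue $\sigma\in(0,1]$. The two relaxed reflections move points along independent normals, so a fixed vector of $M_\vartheta$ is parallel to both lines and hence zero. Thus $\sigma<1$, and a short eigenvector $v$ of the appropriate sign gives the infinite orbit $o+\sigma^nv$.
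\end{ex}

\section{Conclusion}

For an obtuse cone and finitely many linear constraints, the usual constraint qualification makes the Douglas--Rachford method a finite algorithm, without any interior point or polyhedral structure. The worst-case number of steps has order $\kappa\sqrt m$ once $\kappa\ge\sqrt m\log 2m$.

The constant produced by our proof is very large, and we have not tried to reduce it. For smaller $\kappa$, our upper and lower bounds differ by a factor of order at most $\log 2m$. This factor enters only through Lemma~\ref{lem:low}, where the dyadic ranges of height are counted separately. We have not been able to remove it.

\begin{conj}
Under the hypotheses of Theorem~\ref{th:main}, the sequence \eqref{eq:DR} reaches $S\cap A$ within $C(\kappa\sqrt m+m)$ steps, for an absolute constant $C$.
\end{conj}

\end{document}
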